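# Coherent distributions of many experts: the exact loss in the Hilbert space bound, and why it cannot be avoided

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a real random variable $X$ with finite positive variance, and let $X_i=\mathbb E[X\mid\mathcal F_i]$ be the forecasts of $n$ experts. We study the maximal expectation of a quadratic form in the centered forecasts. Replacing conditional expectations by arbitrary orthogonal projections bounds this maximum by a semidefinite program. For every law of $X$, we express the worst ratio of the maximum to this bound, over all $n$ and all forms, as the value of a variational problem in three scalar random variables. The ratio equals one exactly when $X-\mathbb EX$ is a Gaussian scale mixture. It is positive exactly when both tails of $X$ are at least as heavy as those of some Gaussian law. We then prove that, when $n$ is part of the input, approximating the maximum within any larger factor is NP-hard. For convex forms the worst ratio is at least $2/\pi$, equals one only for Gaussian scale mixtures, and is again the threshold of NP-hardness. In the classical case of a Bernoulli $X$, general quadratic objectives are NP-hard to approximate within any constant factor.

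## 1 Introduction

Let $\nu$ be a distribution on $\mathbb R$ with finite positive variance, called the *prior*. A random vector $(X_1,\dots,X_n)$ is *$\nu$-coherent* if, on some probability space, $X_i=\mathbb E[X\mid\mathcal F_i]$ for a random variable $X\sim\nu$ and sigma-algebras $\mathcal F_1,\dots,\mathcal F_n$. For Bernoulli $\nu$, the laws of such vectors are the coherent distributions of Dawid et al. (1995). After an affine change of scale, we assume throughout that $\mathbb EX=0$ and $\mathbb EX^2=1$.

One can think of $n$ experts who share a prior and estimate $X$ from different data. Many measures of their joint behavior are quadratic: covariances, mean squared disagreement, and the variance of a pooled estimate. Linear terms have zero mean, so it suffices to consider forms $A(x)=\sum A_{ij}x_ix_j$ with $A$ symmetric. Put

$$\operatorname{Opt}_\nu(A)=\max\big\{\mathbb E\,A(X_1,\dots,X_n):\ (X_1,\dots,X_n)\text{ is $\nu$-coherent}\big\}.$$

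This is the largest possible gain over leaving all experts uninformed.

The standard tool for this problem is the Hilbert space approach of Arieli et al. (2021) and Cichomski (2020). In $L_2$, each $X_i$ lies on the sphere with diameter $[0,X]$. Therefore

$$0\le \operatorname{Opt}_\nu(A)\le \operatorname{Hilb}(A):=\max\Big\{\sum_{i,j}A_{ij}\langle v_i,v_j\rangle:\ |e|=1,\ \langle v_i,e\rangle=|v_i|^2\Big\},$$

where $e,v_1,\dots,v_n$ range over Euclidean vectors. The right side is a semidefinite program that does not depend on $\nu$.

For two experts, a Bernoulli prior and a symmetric objective, Kravchenko (2024) studied when this bound is tight. The answer involves integrality conditions, and equality is attained on ladder distributions. This raises three questions. For which priors is the bound always tight? How much can it lose otherwise? Can another efficient method do better? We answer these questions for every prior, with the number of experts unrestricted.

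Let $\gamma(\nu)$ be the largest constant such that

$$\operatorname{Opt}_\nu(A)\ge\gamma(\nu)\operatorname{Hilb}(A)\qquad\text{for all } n \text{ and all symmetric } n\times n \text{ matrices } A.$$

Call a triple of real random variables $(X,Y,S)$ *admissible* if $X\sim\nu$, $S\ge0$, and

$$\mathbb E[X\mid M_t]=M_t\quad\text{for all }t\in[0,1],\qquad\text{where } M_t=tY+\sqrt{t(1-t)S}\;G. \tag{1}$$

Here $G$ is standard normal and independent of the triple. A *Gaussian scale mixture* is the law of $\sqrt S\,G$ for some $S\ge0$ independent of $G$.

**Theorem 1.1.** *For every prior $\nu$,*

$$\gamma(\nu)=\max\big\{\mathbb EY^2:\ (X,Y,S)\text{ is admissible}\big\}.$$

*Moreover:*

1. *$\gamma(\nu)=1$ if and only if $\nu$ is a Gaussian scale mixture.*
2. *$\gamma(\nu)>0$ if and only if there is $C$ such that $\min\{\mathbb P(X>x),\,\mathbb P(X<-x)\}\ge e^{-Cx^2}$ for all large $x$.*

Thus the bound is always tight for the Laplace and logistic priors, and for Student priors of finite variance (see Andrews and Mallows, 1974). For an equal mixture of two distinct translates of a normal law, $0<\gamma(\nu)<1$. For the Bernoulli, uniform, exponential and lognormal priors, $\gamma(\nu)=0$.

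Measures of disagreement are usually convex, and for these the loss is bounded. Define $\gamma_+(\nu)$ in the same way as $\gamma(\nu)$, using only positive semidefinite $A$.

**Theorem 1.2.** *For every prior, $2/\pi\le\gamma_+(\nu)\le1$. The equality $\gamma_+(\nu)=1$ holds if and only if $\nu$ is a Gaussian scale mixture.*

Our main result says that these constants limit every efficient method, unless $\mathrm P=\mathrm{NP}$. An algorithm *approximates $\operatorname{Opt}_\nu$ within a factor $\alpha$* if, given a rational symmetric matrix $A$ of any size, it returns a number between $\alpha\operatorname{Opt}_\nu(A)$ and $\operatorname{Opt}_\nu(A)$. The prior is fixed and is not part of the input.

**Theorem 1.3.** *Fix a prior $\nu$ and $\alpha\in(0,1]$.*

1. *If $\alpha<\gamma(\nu)$, then $\operatorname{Opt}_\nu$ can be approximated within the factor $\alpha$ in polynomial time.*
2. *If $\alpha>\gamma(\nu)$, then approximating $\operatorname{Opt}_\nu$ within the factor $\alpha$ is NP-hard.*

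*Both statements also hold for positive semidefinite inputs, with $\gamma_+(\nu)$ in place of $\gamma(\nu)$.*

Together the three theorems give a dichotomy. If $\mathrm P\ne\mathrm{NP}$, then quadratic objectives can be approximated in polynomial time within every factor $\alpha<1$ **if and only if the prior is a Gaussian scale mixture**. The same is true for convex quadratic objectives.

For bounded priors, including the Bernoulli ones, we also find the rate at which the bound deteriorates. Write $\|A\|_1=\sum|A_{ij}|$.

**Theorem 1.4.** *For every prior $\nu$ there is $c_\nu>0$ such that, whenever $\operatorname{Hilb}(A)>0$,*

$$\operatorname{Opt}_\nu(A)\ge \frac{c_\nu\operatorname{Hilb}(A)}{\log\big(4\|A\|_1/\operatorname{Hilb}(A)\big)}.$$

*If $\nu$ is supported on $[-\ell,\ell]$, the logarithm is of the right order. For every $m\ge1$ there is a matrix $A$ of size $n\le6^m$ with*

$$\|A\|_1\le300\cdot6^m,\qquad \operatorname{Hilb}(A)\ge1,\qquad \operatorname{Opt}_\nu(A)\le72\ell^2/m.$$

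In particular, the worst ratio for $n$ experts and a fixed Bernoulli prior is $O(1/\log n)$. We do not determine its order as a function of $n$ alone. We also do not find a closed form for $\gamma_+(\nu)$ in the Bernoulli case.

**Related literature.** Sharp bounds for particular objectives and a binary state appear in Burdzy and Pitman (2020), Cichomski and Osękowski (2021), Arieli et al. (2021, 2024) and Kravchenko (2024).

For a Gaussian prior, tightness of the semidefinite bound is known. It underlies information design in linear-quadratic games (Bergemann and Morris, 2013; Miyashita and Ui, 2025). It extends at once to scale mixtures by announcing the scale, so the new content of the characterizations above is the converse. Our experts are the players of such a game with payoffs $-(a_i-X)^2$. Hence Theorem 1.3 shows that, for a scalar state, the tractability of that model ends at Gaussian scale mixtures, even without strategic interaction. For one receiver and a vector state, Massicot and Langbort (2022) relate tightness of the analogous bound to rotational symmetry of the prior.

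Several ideas in the proofs come from elsewhere. The passage from high-dimensional spheres to Gaussian mixtures goes back to Schoenberg (1938). Singular covariance matrices were used to force linear relations by Wang et al. (2019), in the study of rank correlations. The constant $2/\pi$ comes from the argument of Rietz (1974) and Nesterov (1998). The truncation in Theorem 1.4 is in the spirit of Charikar and Wirth (2004).

The principle that a gap of a semidefinite relaxation can be turned into a hardness result is due to Raghavendra (2008); see also Raghavendra and Steurer (2009). Their reductions start from Unique Games and concern optimization over assignments, whereas here the unknown is a joint law with an exact constraint on each pair $(X,X_i)$. We start from Smooth Label Cover and use the subspace construction of Guruswami et al. (2016) and Briët et al. (2017). The step specific to our problem is a decoding that keeps every forecast an exact conditional expectation.

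## 2 Hilbert space approach and proof of Theorem 1.1

In this section we compare the covariance matrices of coherent vectors with the Gram matrices allowed by the Hilbert space bound.

Call $Z$ a *forecast* of $X$ if $\mathbb E[X\mid Z]=Z$. By the tower property, a vector is $\nu$-coherent exactly when its coordinates are forecasts of one variable $X\sim\nu$. So coherence restricts only the laws of the pairs $(X,X_i)$.

We write $Z\le_{\rm cx}X$ if $\mathbb E\varphi(Z)\le\mathbb E\varphi(X)$ for all convex $\varphi$. The following standard facts are proved in Appendix A.

**Lemma 2.1.** *Let $X\sim\nu$.*

*(a) Every forecast $Z$ of $X$ satisfies $\mathbb E[XZ]=\mathbb EZ^2\le1$ and $Z\le_{\rm cx}X$.*

*(b) The set of laws of pairs $(X,Z)$ with $Z$ a forecast of $X$ is weakly compact and closed under mixtures. The variables $Z^2$ are uniformly integrable over this set.*

*(c) If $X'\le_{\rm cx}X$, then every vector of forecasts of $X'$ is $\nu$-coherent.*

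Let $\mathcal T_n$ be the set of covariance matrices of $\nu$-coherent vectors of length $n$. By Lemma 2.1(b) it is convex and compact, so the maximum defining $\operatorname{Opt}_\nu$ is attained.

Let $\mathcal H_n$ be the set of Gram matrices of the vectors $v_i$ in the definition of $\operatorname{Hilb}$. For a symmetric matrix $\Sigma$ put

$$t_i=\Sigma_{ii},\qquad K_{ij}=\Sigma_{ij}-t_it_j. \tag{2}$$

Splitting $v_i$ into $t_ie$ and a part orthogonal to $e$ shows that $\Sigma\in\mathcal H_n$ if and only if $K\succeq0$. In that case $K_{ii}=t_i(1-t_i)$ and $t_i\in[0,1]$. By the Schur complement, $K\succeq 0$ is a linear matrix inequality in $\Sigma$. The set $\mathcal H_n$ is convex and compact, and $I/(2n)$ lies in its interior.

The functions $\operatorname{Opt}_\nu$ and $\operatorname{Hilb}$ are the support functions of $\mathcal T_n$ and $\mathcal H_n$. By the separation theorem,

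$$\gamma(\nu)=\max\{\alpha\ge0:\ \alpha\mathcal H_n\subset\mathcal T_n\text{ for all }n\}. \tag{3}$$

### 2.1 Lower bound

Let $(X,Y,S)$ be admissible. Both $Y=M_1$ and $M_{1/2}$ are forecasts, so $\mathbb ES<\infty$. Lemma 2.1(a) gives

$$\tfrac14(\mathbb EY^2+\mathbb ES)=\mathbb EM_{1/2}^2=\mathbb E[XM_{1/2}]=\tfrac12\mathbb EY^2.$$

Hence $\mathbb ES=\mathbb EY^2$.

Given $\Sigma\in\mathcal H_n$, take $(g_1,\dots,g_n)\sim N(0,K)$ independent of the triple, and put

$$X_i=t_iY+\sqrt S\,g_i.$$

The pair $(X,X_i)$ has the law of $(X,M_{t_i})$, so this vector is coherent. Its covariances are

$$\mathbb E[X_iX_j]=t_it_j\,\mathbb EY^2+K_{ij}\,\mathbb ES=\Sigma_{ij}\,\mathbb EY^2.$$

By (3), $\gamma(\nu)\ge\mathbb EY^2$.

### 2.2 Upper bound

Write $\gamma=\gamma(\nu)$. We construct an admissible triple with $\mathbb EY^2=\gamma$. The idea is to place an expert at every point of a sphere of large dimension.

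Fix $m$, let $e$ be the first basis vector of $\mathbb R^{m+1}$, and let $\mathbb S=\{v:\langle v,e\rangle=|v|^2\}$. Choose a dense sequence $v_1,v_2,\dots$ in $\mathbb S$ whose first $m+1$ terms form a basis.

By (3), for each $n>m$ there is a coherent vector with $\mathbb E[X_iX_j]=\gamma\langle v_i,v_j\rangle$ for $i,j\le n$. If $\sum\lambda_iv_i=0$, then $\mathbb E(\sum\lambda_iX_i)^2=0$. Consequently $X_i=\langle v_i,W_n\rangle$ for a random vector $W_n\in\mathbb R^{m+1}$ with $\mathbb E[W_nW_n^{\top}]=\gamma I$.

Let $(X,W)$ be a subsequential weak limit of $(X,W_n)$. By Lemma 2.1(b), $\langle v,W\rangle$ is a forecast of $X$ with second moment $\gamma|v|^2$. This holds first for each $v=v_i$, and then for all $v\in\mathbb S$ by density.

Write $W=(Y_m,W')$ with $W'\in\mathbb R^m$, and put $S_m=|W'|^2/m$. Taking $v=e$ gives $\mathbb EY_m^2=\gamma$, and Fatou's lemma gives $\mathbb ES_m\le\gamma$.

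For $t\in[0,1]$ and a unit vector $u\in\mathbb R^m$, the point $(t,\sqrt{t(1-t)}\,u)$ belongs to $\mathbb S$. Choose $u$ uniformly at random, independently of $(X,W)$. Given $(X,W)$, the variable $\langle u,W'\rangle$ has the law of $\sqrt{S_m}\,G_m$, where $G_m=\sqrt m\,u_1$. Since mixtures preserve forecasts,

$$tY_m+\sqrt{t(1-t)S_m}\;G_m$$

is a forecast of $X$.

Now let $m\to\infty$. The triples $(X,Y_m,S_m)$ are tight, and $G_m$ is independent of them and converges in law to $G$. By Lemma 2.1(b), any subsequential limit $(X,Y,S)$ satisfies (1) and has $\mathbb EY^2=\gamma$. This proves the formula in Theorem 1.1.

### 2.3 Priors with $\gamma(\nu)=1$

Suppose $X=\sqrt S\,G_0$, with $G_0$ standard normal and independent of $S$. Take $Y=X$. Given $S$, the pair $(X,M_t)$ is centered Gaussian, and both $\operatorname{cov}(X,M_t)$ and $\operatorname{var}(M_t)$ equal $tS$. Thus (1) holds, and $\gamma(\nu)=1$.

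Conversely, suppose that an admissible triple has $\mathbb EY^2=1$. Then $\mathbb E(X-Y)^2=1-\mathbb EY^2=0$, so $Y=X$. For $a,b>0$ put $t=a^2/(a^2+2b)$ and $\theta=a/t$. Then $\theta t=a$ and $\theta^2t(1-t)/2=b$. Using (1) and integrating out $G$, we get

$$0=\mathbb E\big[(X-M_t)e^{\mathrm i\theta M_t}\big]=(1-t)\,\mathbb E\big[(X-\mathrm iaS)\,e^{\mathrm iaX-bS}\big]. \tag{4}$$

Fix $s>0$ and consider

$$\phi(a)=\mathbb E\exp\big(\mathrm iaX-\tfrac12(s^2-a^2)S\big),\qquad 0\le a\le s.$$

The function $\phi$ is continuous. Since $X$ and $S$ are integrable, it may be differentiated under the expectation. Equation (4) with $b=(s^2-a^2)/2$ shows that $\phi'=0$ on $(0,s)$. Therefore

$$\mathbb Ee^{\mathrm isX}=\phi(s)=\phi(0)=\mathbb Ee^{-s^2S/2}.$$

The right side is the characteristic function of $\sqrt S\,G$. This proves part 1.

### 2.4 Priors with $\gamma(\nu)>0$

If $\gamma(\nu)>0$, some admissible triple has $\mathbb ES>0$. Choose $s,y>0$ with $\mathbb P(S\ge s,\,|Y|\le y)>0$. For $x\ge0$, Lemma 2.1(a) and the Cauchy–Schwarz inequality give

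$$\begin{aligned}
\mathbb P(S\ge s,\,|Y|\le y)\;\mathbb P(\sqrt s\,G>2x+2+y)&\le\mathbb P(M_{1/2}>x+1)\le\mathbb E(M_{1/2}-x)_+\\
&\le\mathbb E(X-x)_+\le\mathbb P(X>x)^{1/2}.
\end{aligned}$$

This is the required bound for the right tail. The left tail is handled in the same way.

Conversely, assume the tail condition. Then there are $c_1,C_1>0$ such that

$$\mathbb E(\pm X-x)_+\ge\mathbb P(\pm X>x+1)\ge c_1e^{-C_1x^2}\qquad\text{for all }x\ge0.$$

On the other hand, $\mathbb E(\delta G-x)_+\le\delta e^{-x^2/(2\delta^2)}$. So for small $\delta>0$ we have $\mathbb E(\pm\delta G-x)_+\le\mathbb E(\pm X-x)_+$ for all $x\ge0$. Both variables are centered, so $\delta G\le_{\rm cx}X$. Lemma 2.1(c) and part 1 for the normal prior now give $\gamma(\nu)\ge\delta^2$. Theorem 1.1 is proved. $\square$

## 3 Convex objectives and proof of Theorem 1.2

The condition $\langle v,e\rangle=|v|^2$ says exactly that $2v-e$ is a unit vector. Both halves of the proof use this description.

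### 3.1 Lower bound

Let $\Sigma\in\mathcal H_n$ be realized by $e,v_1,\dots,v_n$. Take a standard Gaussian vector $g$ independent of $X$, and put

$$s_0=\operatorname{sign}\langle e,g\rangle,\qquad s_i=\operatorname{sign}\langle2v_i-e,g\rangle.$$

Reveal $X$ to expert $i$ if $s_i=s_0$, and reveal nothing otherwise. The forecasts $X_i=X\mathbf 1_{\{s_i=s_0\}}$ satisfy $\mathbb E[X_iX_j]=\mathbb E[y_iy_j]$, where $y_i=(s_0+s_i)/2$.

The orthogonal projection of $y_i$ onto the linear functions of $g$ is $\sqrt{2/\pi}\,\langle v_i,g\rangle$. Hence $(\mathbb E[X_iX_j])_{i,j}\succeq\frac2\pi\Sigma$. It follows that $\gamma_+(\nu)\ge2/\pi$.

### 3.2 The case of equality

Since $\gamma_+\ge\gamma$, Gaussian scale mixtures have $\gamma_+=1$. Conversely, suppose $\gamma_+(\nu)=1$. By (3) and Theorem 1.1, it is enough to prove that $\mathcal H_n\subset\mathcal T_n$ for all $n$.

Realize $\Sigma\in\mathcal H_n$ by $e,v_1,\dots,v_n\in\mathbb R^m$. Choose a finite set $U$ of unit vectors that contains $e$ and all $2v_i-e$, and such that the matrices $uu^\top$, $u\in U$, span all symmetric $m\times m$ matrices.

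Introduce two variables $x_u^+,x_u^-$ for each $u\in U$. Let $P$ be the orthogonal projection of $\mathbb R^U$ onto the subspace $\{(\langle u,w\rangle)_{u\in U}:w\in\mathbb R^m\}$. Consider the positive semidefinite form

$$A(x)=\big|P\,(x_u^+-x_u^-)_{u\in U}\big|^2+(x_e^+)^2.$$

The vectors $(e\pm u)/2$ show that $\operatorname{Hilb}(A)\ge|U|+1$. So some coherent vector $(X_u^\pm)$ has $\mathbb EA\ge|U|+1$. By Lemma 2.1(a),

$$\mathbb E(X_u^+-X_u^-)^2+\mathbb E(X_u^++X_u^--X)^2=1,\qquad \mathbb E(X_e^+)^2+\mathbb E(X-X_e^+)^2=1.$$

Since $P$ does not increase norms, the value $|U|+1$ forces

$$X_u^++X_u^-=X,\qquad X_e^+=X,\qquad X_u^+-X_u^-=\langle u,W\rangle,\qquad\mathbb E\langle u,W\rangle^2=1$$

for all $u\in U$ and some random vector $W$.

The choice of $U$ gives $\mathbb E[WW^\top]=I$. Taking $u=e$ gives $X=\langle e,W\rangle$. Therefore $X^+_{2v_i-e}=\langle v_i,W\rangle$, and these forecasts have covariance matrix $\Sigma$. $\square$

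## 4 Label cover approach and proof of Theorem 1.3

The algorithm simply evaluates the Hilbert space bound. The following lemma is proved in Appendix B.

**Lemma 4.1.** *For each fixed $\beta\in(0,1)$, a number between $\beta\operatorname{Hilb}(A)$ and $\operatorname{Hilb}(A)$ can be computed from a rational matrix $A$ in polynomial time.*

If $\alpha<\gamma(\nu)$, fix a rational $\alpha'\in(\alpha,\gamma(\nu))$. Apply the lemma with $\beta=\alpha/\alpha'$ and multiply the result by $\alpha'$. This proves part 1. The same argument works for $\gamma_+$.

Part 2 rests on the next proposition. It says that any single objective for which the bound is not tight produces a hard problem with the same gap.

**Proposition 4.2.** *Fix a prior $\nu$, a rational symmetric matrix $A$, and $\delta>0$. There is a polynomial-time map from 3-SAT formulas to rational symmetric matrices $B$ such that:*

- *if the formula is satisfiable, then $\operatorname{Opt}_\nu(B)\ge\operatorname{Hilb}(A)-\delta$;*
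- *if it is not, then $\operatorname{Opt}_\nu(B)\le\operatorname{Opt}_\nu(A)+\delta$.*

*If $A$ is positive semidefinite, then so is $B$.*

Indeed, let $\alpha>\gamma(\nu)$. Then $\operatorname{Opt}_\nu(A)<\alpha\operatorname{Hilb}(A)$ for some $A$, which by continuity may be taken rational. Choose $\delta$ with $\operatorname{Opt}_\nu(A)+\delta<\alpha(\operatorname{Hilb}(A)-\delta)$. An approximation of $\operatorname{Opt}_\nu(B)$ within the factor $\alpha$ then decides satisfiability. If $\alpha>\gamma_+(\nu)$, we can take $A\succeq0$.

The proof of the proposition uses two lemmas. For a finite set $Q$, let $\mathbb E_q$ denote the average over $q\in Q$. Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$, and let $\mathbf 1$ be the all-ones vector.

**Lemma 4.3.** *For every $\varepsilon>0$ there are $k$ and a polynomial-time map from 3-SAT formulas to pairs $(Q,L)$. Here $Q$ is a finite set and $L\subset(\mathbb R^k)^Q$ is a subspace given by rational equations. They have the following properties.*

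- *If the formula is satisfiable, then $(e_{\lambda(q)})_{q\in Q}\in L$ for some $\lambda:Q\to\{1,\dots,k\}$.*
- *If it is not, then $\mathbb E_q\|c_q\|_\infty\le\varepsilon\,(\mathbb E_q|c_q|^2)^{1/2}$ for every $c\in L$.*

This lemma is implicit in Guruswami et al. (2016) and Briët et al. (2017). Appendix C gives their argument in the form we need. The second lemma is a consequence of the $L_1$ Berry–Esseen inequality and is proved in Appendix D.

**Lemma 4.4.** *For $t\in(0,1)$ and $k\ge1$ there is a Borel map $R_t:\mathbb R^k\times\mathbb R^k\to\{0,1\}^k$ with the following property. If $c\in\mathbb R^k$ and $g\sim N(0,t(1-t)I)$, then $\xi=R_t(c,g)$ has independent Bernoulli$(t)$ coordinates, and*

$$\mathbb E\,|\langle c,\ \xi-t\mathbf 1-g\rangle|\le\|c\|_\infty.$$

### 4.1 The objective

Let $A$ have size $n$. Fix a rational $\Sigma$ in the interior of $\mathcal H_n$ with $\sum A_{ij}\Sigma_{ij}\ge\operatorname{Hilb}(A)-\delta$. Define $t_i$ and $K$ by (2), and note that $0<t_i<1$. Let $(Q,L)$ be given by Lemma 4.3, with $\varepsilon$ to be chosen later.

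The new objective has one variable $x_i(q,\xi)$ for each $i\le n$, $q\in Q$ and $\xi\in\{0,1\}^k$. Let $\mu_i$ be the product of the uniform measure on $Q$ and the Bernoulli$(t_i)$ product measure on $\{0,1\}^k$. View $x_i$ as an element of $L_2(\mu_i)$, and project it orthogonally onto the space of functions

$$(q,\xi)\mapsto h_q+\langle c_q,\xi-t_i\mathbf 1\rangle,\qquad h\in\mathbb R^Q,\ c\in L.$$

This gives a unique decomposition

$$x_i(q,\xi)=a_{i,q}+\langle b_{i,q},\xi-t_i\mathbf 1\rangle+r_i(q,\xi),$$

where $a_i\in\mathbb R^Q$, $b_i\in L$, and $r_i$ is orthogonal to that space. Each coordinate of $\xi$ has variance $K_{ii}$. So for all $h\in\mathbb R^Q$ and $c\in L$,

$$\int x_i(q,\xi)\,\big(h_q+\langle c_q,\xi-t_i\mathbf 1\rangle\big)\,d\mu_i=\mathbb E_q\big[a_{i,q}h_q+K_{ii}\langle b_{i,q},c_q\rangle\big]. \tag{5}$$

Define

$$B(x)=\mathbb E_q\sum_{i,j}A_{ij}\big(a_{i,q}a_{j,q}+K_{ij}\langle b_{i,q},b_{j,q}\rangle\big)-\Lambda\sum_i\|r_i\|^2_{L_2(\mu_i)}. \tag{6}$$

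If $A\succeq0$, we take $\Lambda=0$. Then $B\succeq0$, because $(A_{ij}K_{ij})\succeq0$ by the Schur product theorem. Otherwise $\Lambda$ is a large integer, chosen below.

The numbers $n,k,\Lambda$ and the matrices $A,\Sigma$ do not depend on the formula. The maps $x_i\mapsto(a_i,b_i,r_i)$ are linear with rational coefficients and can be found by Gaussian elimination. Thus $B$ is computable in polynomial time.

### 4.2 Lower bound for satisfiable formulas

Let $\lambda$ be as in Lemma 4.3. Put $X_i(q,\xi)=\xi_{\lambda(q)}X$, so that every expert is either fully informed or uninformed. Then

$$a_{i,q}=t_iX,\qquad b_{i,q}=Xe_{\lambda(q)},\qquad r_i=0.$$

Therefore

$$\mathbb EB=\sum_{i,j}A_{ij}(t_it_j+K_{ij})=\sum_{i,j}A_{ij}\Sigma_{ij}\ge\operatorname{Hilb}(A)-\delta.$$

### 4.3 Upper bound for unsatisfiable formulas

Let $(X_i(q,\xi))$ be any family of forecasts of $X\sim\nu$. Write $\omega$ for the realization of $X$ and of all these forecasts. The quantities $a_i,b_i,r_i$ are now functions of $\omega$. We will select $n$ of the forecasts so that they achieve almost the value $\mathbb EB$ for the objective $A$.

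**A Gaussian model.** Independently of $\omega$, draw a uniform $q\in Q$. Independently of both, draw centered jointly Gaussian vectors $g_1,\dots,g_n\in\mathbb R^k$ with $\mathbb E[g_ig_j^\top]=K_{ij}I$. Put

$$Z_i=a_{i,q}+\langle b_{i,q},g_i\rangle,\qquad\rho_i^2=\mathbb E\|r_i\|^2_{L_2(\mu_i)},\qquad\rho^2=\sum_i\rho_i^2.$$

By (6) and orthogonality,

$$\mathbb EB=\mathbb EA(Z)-\Lambda\rho^2,\qquad\mathbb EZ_i^2+\rho_i^2=\mathbb E\|X_i\|^2_{L_2(\mu_i)}\le1. \tag{7}$$

The vector $Z$ need not be coherent, so we replace it by one that is.

**Selecting the forecasts.** Define

$$c_i=\sum_jA_{ij}\frac{K_{ij}}{K_{ii}}\,b_j\quad\text{if }A\succeq0,\qquad\qquad c_i=b_i\quad\text{otherwise}.$$

In both cases $c_i(\omega)\in L$ for every $\omega$. By (7), $K_{jj}\,\mathbb E|b_{j,q}|^2\le1$. Hence $\mathbb E|c_{i,q}|^2\le C^2$, where $C$ depends only on $A$ and $\Sigma$. Put

$$\xi^i=R_{t_i}(c_{i,q},g_i),\qquad X_i'=X_i(q,\xi^i).$$

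By Lemma 4.4, the conditional law of $(q,\xi^i)$ given $\omega$ is $\mu_i$. So for each single $i$, the index $(q,\xi^i)$ is independent of $\omega$, although the joint law of the $n$ indices may depend on $\omega$. The law of $(X,X_i')$ is therefore a mixture of the laws of the pairs $(X,X_i(q,\xi))$. It follows that $X'=(X_1',\dots,X_n')$ is coherent, and

$$\mathbb EA(X')\le\operatorname{Opt}_\nu(A),\qquad\mathbb E(X_i')^2=\mathbb EZ_i^2+\rho_i^2. \tag{8}$$

**The coupling error.** Let $\Delta_i=\langle c_{i,q},\ \xi^i-t_i\mathbf 1-g_i\rangle$. Apply Lemma 4.4 given $(\omega,q)$, and then Lemma 4.3 to each $c_i(\omega)$. This gives

$$\mathbb E|\Delta_i|\le\mathbb E\|c_{i,q}\|_\infty\le C\varepsilon.$$

Also $\mathbb E\Delta_i^2\le4K_{ii}C^2\le C^2$. We have $|X_i'|\le\varepsilon^{-1/2}+(|X_i'|-\varepsilon^{-1/2})_+$ and $X_i'\le_{\rm cx}X$. By the Cauchy–Schwarz inequality,

$$\mathbb E|X_i'\Delta_i|\le\eta:=C\sqrt\varepsilon+C\,\big\|(|X|-\varepsilon^{-1/2})_+\big\|_2. \tag{9}$$

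The number $\eta$ does not depend on the formula or on the forecasts, and $\eta\to0$ as $\varepsilon\to0$.

**The case $A\succeq0$.** Since $\mathbb E[g_j\mid g_i]=(K_{ij}/K_{ii})g_i$,

$$\mathbb E\Big[\sum_jA_{ij}Z_j\ \Big|\ \omega,q,g_i\Big]=\sum_jA_{ij}a_{j,q}+\langle c_{i,q},\xi^i-t_i\mathbf 1\rangle-\Delta_i.$$

Multiply by $X_i'$, which is a function of $(\omega,q,g_i)$, and take expectations. Applying (5) for each $\omega$, we get

$$\mathbb E\Big[X_i'\sum_jA_{ij}Z_j\Big]=\sum_jA_{ij}\,\mathbb E\big[a_{i,q}a_{j,q}+K_{ij}\langle b_{i,q},b_{j,q}\rangle\big]-\mathbb E[X_i'\Delta_i].$$

Summing over $i$ and using (9) gives $\mathbb E\langle X',AZ\rangle\ge\mathbb EA(Z)-n\eta$. Since $A(X'-Z)\ge0$, relations (7) and (8) yield

$$\operatorname{Opt}_\nu(A)\ge\mathbb EA(X')\ge2\,\mathbb E\langle X',AZ\rangle-\mathbb EA(Z)\ge\mathbb EB-2n\eta.$$

It remains to choose $\varepsilon$ with $2n\eta\le\delta$.

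**The remaining case.** Now $c_i=b_i$, so $Z_i=a_{i,q}+\langle b_{i,q},\xi^i-t_i\mathbf 1\rangle-\Delta_i$. By (5),

$$\mathbb E[X_i'Z_i]=\mathbb EZ_i^2-\mathbb E[X_i'\Delta_i].$$

Together with (8) and (9), this gives $\mathbb E|X'-Z|^2\le\rho^2+2n\eta$. Also $\mathbb E|X'+Z|^2\le4n$. With $\|A\|$ the operator norm,

$$\mathbb EA(Z)-\mathbb EA(X')=\mathbb E\langle Z-X',A(Z+X')\rangle\le2\sqrt n\,\|A\|\big(\rho+\sqrt{2n\eta}\big).$$

Since $2\sqrt n\,\|A\|\rho-\Lambda\rho^2\le n\|A\|^2/\Lambda$, relations (7) and (8) give

$$\mathbb EB\le\operatorname{Opt}_\nu(A)+\frac{n\|A\|^2}{\Lambda}+2n\|A\|\sqrt{2\eta}.$$

Choose $\Lambda$ and $\varepsilon$ so that the last two terms sum to at most $\delta$. This proves Proposition 4.2 and Theorem 1.3. $\square$

## 5 Asymptotic behavior and proof of Theorem 1.4

### 5.1 Lower bound

The variable $\mathbb E[X\mid\mathbf 1_{\{X>0\}}]$ takes one positive and one negative value. Let $r>0$ be the smaller of their absolute values. Every centered variable with values in $[-r,r]$ is dominated in convex order by this two-point variable, and hence by $X$.

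Let $e,v_1,\dots,v_n$ attain $\operatorname{Hilb}(A)$. For a standard Gaussian vector $g$, put $G=\langle e,g\rangle$ and $N_i=\langle v_i,g\rangle$. Then $N_i=\mathbb E[G\mid N_i]$.

For $R>0$ let $\psi(x)=\max(-R,\min(x,R))$ and $N_i'=\mathbb E[\psi(G)\mid N_i]$. By Lemma 2.1(c), the vector $(r/R)N'$ is $\nu$-coherent. Moreover,

$$\|N_i-N_i'\|_2^2\le\mathbb E(|G|-R)_+^2\le e^{-R^2/2}.$$

All $N_i$ and $N_i'$ have $L_2$ norm at most one, so $|\mathbb E[N_i'N_j']-\langle v_i,v_j\rangle|\le2e^{-R^2/4}$. Hence

$$\operatorname{Opt}_\nu(A)\ge\frac{r^2}{R^2}\Big(\operatorname{Hilb}(A)-2e^{-R^2/4}\|A\|_1\Big).$$

Take $R^2=4\log(4\|A\|_1/\operatorname{Hilb}(A))$, which is positive because $\operatorname{Hilb}(A)\le\|A\|_1$. This gives the first claim with $c_\nu=r^2/8$.

### 5.2 Upper bound

Take a $\frac12$-net of the unit sphere of $\mathbb R^m$ with at most $5^m$ points, and add the basis vectors $e_1,\dots,e_m$. Call the resulting set $U$, so that $|U|\le6^m$. Introduce one variable $x_u$ for each $u\in U$, and put

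$$d_u=2x_u-x_{e_1},\qquad w=(d_{e_1},\dots,d_{e_m}),\qquad\rho^2=\sum_{u\in U}(d_u-\langle u,w\rangle)^2,\qquad A(x)=\frac{|w|^2-8\rho^2}{m}.$$

The vectors $e=e_1$ and $v_u=(e_1+u)/2$ show that $\operatorname{Hilb}(A)\ge1$. Expanding the squares gives

$$\|A\|_1\le\frac{9m+8|U|(3+3\sqrt m)^2}{m}\le300\cdot6^m.$$

Forecasts take values in $[-\ell,\ell]$. For such $x$,

$$|w|\le2\max_{u\in U}\langle u,w\rangle\le2(3\ell+\rho).$$

Thus $|w|^2\le72\ell^2+8\rho^2$, that is, $A(x)\le72\ell^2/m$. $\square$

## Appendix

### A Proof of Lemma 2.1

Part (a) follows from the tower property and Jensen's inequality.

For (b), the inequality $Z^2\le\mathbb E[X^2\mid Z]$ gives uniform integrability, and hence tightness. An integrable $Z$ is a forecast exactly when $\mathbb E[(X-Z)h(Z)]=0$ for all bounded continuous $h$. These equations are preserved by mixtures. By uniform integrability, they are also preserved by weak limits.

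For (c), we use the theorem of Strassen (1965): if $X'\le_{\rm cx}X$, there is a Markov kernel that carries the law of $X'$ to $\nu$ and has mean $x'$ at almost every point $x'$. Draw $X$ from this kernel, conditionally independently of the given forecasts $Z_i$ given $X'$. Then $\mathbb E[X\mid Z_i]=\mathbb E[X'\mid Z_i]=Z_i$. $\square$

### B Proof of Lemma 4.1

The set $\mathcal H_n$ is defined by a linear matrix inequality. Its elements have entries in $[-1,1]$, and it contains the Frobenius ball of radius $1/(100n)$ around $I/(2n)$. The ellipsoid method therefore computes $\operatorname{Hilb}(A)$ with additive error $2^{-N}$ in time polynomial in $N$ and the input length (Grötschel et al., 1988). It remains to bound nonzero values from below.

If $A\preceq0$, which can be tested in polynomial time, then $\operatorname{Hilb}(A)=0$. Otherwise let $\lambda>0$ be the largest eigenvalue of $A$, with unit eigenvector $z$. Put

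$$s=\frac{\lambda}{2n\|A\|},\qquad\Sigma=\frac s4\,(zz^\top+sI).$$

The diagonal $t$ of $\Sigma$ satisfies $|t|\le\operatorname{tr}\Sigma\le s/2$. Hence $\Sigma\succeq\frac{s^2}4I\succeq tt^\top$, so $\Sigma\in\mathcal H_n$. It follows that

$$\operatorname{Hilb}(A)\ge\frac s4(\lambda+s\operatorname{tr}A)\ge\frac{s\lambda}8.$$

The number $\lambda$ is a nonzero root of the characteristic polynomial of $A$, so $\log(1/\lambda)$ is at most polynomial in the input length. A polynomially large $N$ thus gives any fixed relative accuracy. $\square$

### C Proof of Lemma 4.3

An instance of Smooth Label Cover consists of a regular graph with vertex set $Q$ and, for each edge $f$ and each endpoint $q$ of $f$, a map $\pi_{f,q}:\{1,\dots,k\}\to\{1,\dots,k'\}$. A labeling $\lambda$ *satisfies* the edge $f=\{q,q'\}$ if $\pi_{f,q}(\lambda(q))=\pi_{f,q'}(\lambda(q'))$.

**Theorem** (Guruswami et al., 2016; as stated in Briët et al., 2017, Theorem 2.1 of the arXiv version). *For all $\zeta,\sigma>0$ there are integers $k,k'$, and an integer $D$ depending only on $\zeta$, for which it is NP-hard to distinguish the following two cases: some labeling satisfies all edges, or every labeling satisfies less than a fraction $\zeta$ of the edges. This holds for instances with the following properties.*

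1. *For every vertex $q$ and labels $j\ne j'$, at most a fraction $\sigma$ of the edges $f$ at $q$ have $\pi_{f,q}(j)=\pi_{f,q}(j')$.*
2. *Every fiber of every map $\pi_{f,q}$ has at most $D$ elements.*
3. *Every set of $\beta|Q|$ vertices spans at least a fraction $\beta^2/2$ of the edges.*

Choose $\theta\in(0,1)$ with $\theta+\sqrt\theta\le\varepsilon$. Then set, in this order,

$$\zeta=\frac{\theta^8}{1024},\qquad D=D(\zeta),\qquad N=\frac{32D^2}{\theta^3},\qquad\sigma=\frac{\theta^2}{16N^2}.$$

Let $L$ consist of all $c$ such that

$$\sum_{j:\ \pi_{f,q}(j)=l}c_q(j)=\sum_{j:\ \pi_{f,q'}(j)=l}c_{q'}(j) \tag{10}$$

for every edge $f=\{q,q'\}$ and every $l\le k'$. If $\lambda$ satisfies all edges, then $(e_{\lambda(q)})_q\in L$.

Now suppose that $c\in L$ has $\mathbb E_q|c_q|^2=1$ and $\mathbb E_q\|c_q\|_\infty>\varepsilon$. We find a labeling that satisfies at least a fraction $\zeta$ of the edges, which proves the lemma.

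By the Cauchy–Schwarz inequality, more than a fraction $\theta$ of the vertices have $\|c_q\|_\infty>\theta$. By Markov's inequality, the set

$$Q_0=\{q:\ \|c_q\|_\infty>\theta,\ |c_q|^2\le2/\theta\}$$

has at least $\theta|Q|/2$ elements. So it spans at least a fraction $\theta^2/8$ of the edges. For $q\in Q_0$ put

$$I_q=\{j:|c_q(j)|\ge\theta/2\},\qquad J_q=\{j:|c_q(j)|\ge\theta/(4D)\}.$$

Then $1\le|I_q|\le8/\theta^3$ and $|J_q|\le N$.

Call an edge inside $Q_0$ *good* if $\pi_{f,q}$ is injective on $J_q$ at both of its endpoints. By property 1, injectivity fails at a given $q\in Q_0$ for at most a fraction $\sigma N^2/2$ of its edges. This excludes at most a fraction $\sigma N^2=\theta^2/16$ of all edges. So at least a fraction $\theta^2/16$ of all edges are good.

Let $f=\{q,q'\}$ be good. Choose $j$ with $|c_q(j)|>\theta$, and put $l=\pi_{f,q}(j)$. The other labels in this fiber lie outside $J_q$, so the left side of (10) exceeds $3\theta/4$ in absolute value. On the right side, labels outside $J_{q'}$ contribute at most $\theta/4$, and at most one label lies in $J_{q'}$. That label must exist and belong to $I_{q'}$.

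Label each $q\in Q_0$ independently and uniformly from $I_q$, and label the other vertices arbitrarily. Each good edge is satisfied with probability at least $\theta^6/64$. The expected fraction of satisfied edges is at least $\theta^8/1024=\zeta$. $\square$

### D Proof of Lemma 4.4

Order the points $\xi\in\{0,1\}^k$ by increasing $\langle c,\xi\rangle$, breaking ties lexicographically. Split $(0,1)$ into consecutive intervals whose lengths are their Bernoulli$(t)$ product probabilities. Put $s^2=t(1-t)|c|^2$, and let $\Phi$ be the standard normal distribution function.

For $c\ne0$, let $R_t(c,g)$ be the point whose interval contains $\Phi(\langle c,g\rangle/s)$. For $c=0$, put $R_t(0,g)=R_t(e_1,g)$. This map is Borel, and $\xi=R_t(c,g)$ has the required law. The inequality is trivial for $c=0$.

For $c\ne0$, the variables $\langle c,\xi-t\mathbf 1\rangle$ and $\langle c,g\rangle$ are coupled monotonically. Their mean absolute difference therefore equals the $L_1$ distance between their distribution functions. Goldstein (2010) proved the following: for independent centered $\eta_j$ with total variance $s^2$, the $L_1$ distance between $\Phi$ and the distribution function of $s^{-1}\sum\eta_j$ is at most $s^{-3}\sum\mathbb E|\eta_j|^3$. Taking $\eta_j=c_j(\xi_j-t)$, we obtain

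$$\mathbb E\,|\langle c,\xi-t\mathbf 1-g\rangle|\le s^{-2}\sum_j\mathbb E|\eta_j|^3\le\|c\|_\infty.\qquad\square$$

## References

D. F. Andrews and C. L. Mallows. Scale mixtures of normal distributions. *J. Roy. Statist. Soc. B*, 36, 1974.

I. Arieli, Y. Babichenko, F. Sandomirskiy, and O. Tamuz. Feasible joint posterior beliefs. *J. Polit. Econ.*, 129, 2021.

I. Arieli, Y. Babichenko, and F. Sandomirskiy. Feasible conditional belief distributions. arXiv:2307.07672, 2024.

D. Bergemann and S. Morris. Robust predictions in games with incomplete information. *Econometrica*, 81, 2013.

J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory Comput.*, 13, 2017. arXiv:1412.4413.

K. Burdzy and J. Pitman. Bounds on the probability of radically different opinions. *Electron. Commun. Probab.*, 25, 2020.

M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. *FOCS*, 2004.

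S. Cichomski. Maximal spread of coherent distributions: a geometric and combinatorial perspective. arXiv:2007.08022, 2020.

S. Cichomski and A. Osękowski. The maximal difference among expert's opinions. *Electron. J. Probab.*, 26, 2021.

A. P. Dawid, M. H. DeGroot, and J. Mortera. Coherent combination of experts' opinions. *Test*, 4, 1995.

L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 38, 2010.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*, 12, 2016.

E. Kravchenko. Coherent distributions: Hilbert space approach and duality. arXiv:2405.04375, 2024.

O. Massicot and C. Langbort. Almost-Bayesian quadratic persuasion (extended version). arXiv:2212.13619, 2022.

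M. Miyashita and T. Ui. LQG information design. arXiv:2312.09479, 2025.

Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 9, 1998.

P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.

P. Raghavendra and D. Steurer. Towards computing the Grothendieck constant. *SODA*, 2009.

R. E. Rietz. A proof of the Grothendieck inequality. *Israel J. Math.*, 19, 1974.

I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.*, 39, 1938.

V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 36, 1965.

B. Wang, R. Wang, and Y. Wang. Compatible matrices of Spearman's rank correlation. *Statist. Probab. Lett.*, 151, 2019.
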